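# Furthest point or convex combination? A sharp comparison of two parallel extragradient–viscosity methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel extragradient–viscosity method for equilibrium problems and fixed point problems has two versions. The first keeps the furthest of the approximations computed in parallel, and the second takes a convex combination of them. We compare the two on one and the same problem, for monotone bifunctions and strictly pseudocontractive mappings, without any regularity assumption. Let $\alpha_n$ be the viscosity parameters. If some way of combining the approximations, even one chosen with hindsight, has error $O(\alpha_n^s)$, $0<s\le1$, then the first version has error $O(\alpha_n^{s/4})$ and the second has error $O(\alpha_n^{s/(4-2s)})$. There is no other relation between their convergence exponents: every pair allowed by these bounds is attained by three nonexpansive mappings of $\mathbb R^3$. We also characterize the problems on which the methods converge at a polynomial rate.

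## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $f$ and a mapping $S$ we write
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad Fix(S)=\{x:Sx=x\}.$$
We are given bifunctions $f_i$, $i\in I=\{1,\dots,N\}$, mappings $S_j$, $j\in J=\{1,\dots,M\}$, and an $\eta$-strongly monotone, $L$-Lipschitz operator $F$.

**Problem 1.** Assuming that $\Omega=\bigcap_{i}EP(f_i,C)\cap\bigcap_jFix(S_j)$ is nonempty, find $x^*\in\Omega$ with $\langle Fx^*,y-x^*\rangle\ge0$ for all $y\in\Omega$.

For $N=M=1$, Maingé and Moudafi [11] and Vuong et al. [14] solved this problem using the hybrid steepest descent, or viscosity, step $z\mapsto z-\alpha_nFz$ of Yamada [15]. Hieu [7] treated general $N$ and $M$ by performing in parallel an extragradient step [12] for each $f_i$, and then a Mann step for each $S_j$. His first algorithm merges the results by keeping the furthest one, and his second by averaging. He proved that both converge strongly, and in his experiment the error $\|x_n-x^*\|$ decreased faster for the first.

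A comparison of worst cases cannot tell whether this observation reflects a general law, because both methods can be arbitrarily slow. We therefore ask: *on a fixed problem, how much slower can one of the two methods be than the other?*

Known rates for the iterates of such methods rest on regularity assumptions. Without viscosity, Kolobov et al. [10] obtain linear rates for maximum displacement and simultaneous controls under linear regularity, and Borwein et al. [4] treat averaged iterations under Hölder regularity. See [5] for recent methods that mix the two controls. Barros et al. [1] obtain rates for Halpern iterations of several projection-based operators under a Hölder error bound. These results bound each method separately. So do residual estimates such as [13], which say nothing about the distance to $x^*$.

Two earlier results are closer to our question. Kohlenbach and Pinto [9] transfer rates from Halpern iterations to viscosity iterations, but with the same sequence of mappings in both. For unrelaxed projections onto hyperplanes, the furthest point version is the relaxed greedy algorithm, whose error Barron et al. [2] compare with that of an arbitrary expansion in the normal vectors. We know of no such comparison for general nonexpansive mappings or for equilibrium problems.

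In this paper we answer the question for $\alpha_n=(n+1)^{-\theta}$, $0<\theta\le1$, which covers both choices tested in [7]. Define the *exponent* of a sequence $x_n\to x^*$ as
$$\sup\{s\in[0,1]:\ \|x_n-x^*\|=O(\alpha_n^s)\}.$$
We stop at $1$ because the viscosity step itself has length of order $\alpha_n$ when $Fx^*\neq0$. Let $s_1$ and $s_2$ be the exponents of the first and second algorithms. We show that, for monotone bifunctions and strictly pseudocontractive mappings, the set of attainable pairs is exactly
$$\Sigma=\Big\{(s_1,s_2)\in[0,1]^2:\quad s_1\ge\frac{s_2}{4},\quad s_2\ge\frac{s_1}{4-2s_1}\Big\}.\tag{1}$$

Thus either method can be polynomially faster than the other, but only by a limited amount. Moreover, $\Sigma$ is not symmetric, and it is the convex combination that has the better guarantee: $s_1=1$ forces $s_2\ge1/2$, whereas $s_2=1$ allows $s_1=1/4$. Our hypotheses are stronger than those of [7], which allows pseudomonotone bifunctions and demicontractive mappings. In that generality the comparison fails (Remark 3).

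The main step is to turn one convergent run, with arbitrary weights, into an inequality valid at every point of $H$. This inequality plays the role of a variational source condition in regularization theory, where converse theorems for linear equations are known [6, 8].

Sec. 2 collects definitions and two standard lemmas. Sec. 3 proves the comparison theorem and characterizes polynomial convergence. Sec. 4 constructs an example for each point of $\Sigma$.

## 2 Preliminaries

The viscosity step may leave $C$, so we take all data to be defined on the whole space. The letters $K$ and $c$ denote positive constants, independent of the iteration number, which may change from line to line.

**Definition 1.** Let $\beta\in[0,1)$. A mapping $S:H\to H$ is *$\beta$-strictly pseudocontractive* if $B=\mathrm{Id}-S$ satisfies
$$\langle Bx-By,x-y\rangle\ge\tfrac{1-\beta}{2}\|Bx-By\|^2,\qquad x,y\in H.\tag{2}$$
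For $\beta=0$ this says that $S$ is nonexpansive.

**Definition 2.** A bifunction $f:H\times H\to\mathbb R$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type*, with constants $c_1,c_2>0$, if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\qquad x\in H,\ y,z\in C.$$

**Definition 3.** A *rate function* is a nondecreasing function $\varphi:(0,1]\to(0,\infty)$ such that $\varphi(t)/t$ is nonincreasing.

A rate function is continuous and satisfies $\varphi(t)\ge\varphi(1)t$. The main examples are $Kt^s$, $0<s\le1$. Every positive null sequence $e_n$ satisfies $e_n\le\varphi(\alpha_n)$ for a rate function with $\varphi(0+)=0$, namely $\varphi(t)=\sup_ne_n\min\{1,t/\alpha_n\}$.

The first lemma is the usual optimality condition for a proximal step.

**Lemma 1.** *Let $\phi:H\to\mathbb R$ be convex and continuous, and let $y$ minimize $\phi+\frac12\|x-\cdot\|^2$ over $C$. Then $\phi(v)-\phi(y)\ge\langle x-y,v-y\rangle$ for all $v\in C$.*

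The second is a form of Chung's lemma.

**Lemma 2.** *Let $0<a_n\to0$, $e_n\ge0$, $\psi_n>0$ and $0\le\tau'<\tau$. If, for all large $n$,*
$$e_{n+1}\le(1-\tau a_n)e_n+Ka_n\psi_n,\qquad \psi_{n+1}\ge(1-\tau'a_n)\psi_n,$$
*then $e_n=O(\psi_n)$.*

*Proof.* For large $n$ and any $K'\ge K/(\tau-\tau')$, the bound $e_n\le K'\psi_n$ implies $e_{n+1}\le K'(1-\tau'a_n)\psi_n\le K'\psi_{n+1}$. ∎

Finally, the sequence $\alpha_n=(n+1)^{-\theta}$ satisfies
$$\frac{\alpha_{n+1}}{\alpha_n}\ge1-\frac1{n+2}\ge\max\Big\{\frac12,\ 1-\alpha_{n+1}\Big\}.\tag{3}$$

## 3 Main results

Both algorithms of [7] are instances of the following scheme.

**General scheme.** Choose $x_0\in H$. For $n=0,1,\dots$ do the following.

**Step 1.** For $i\in I$ compute
$$y_n^i=\operatorname*{argmin}_{y\in C}\{\rho f_i(x_n,y)+\tfrac12\|x_n-y\|^2\},\qquad z_n^i=\operatorname*{argmin}_{y\in C}\{\rho f_i(y_n^i,y)+\tfrac12\|x_n-y\|^2\}.$$

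**Step 2.** Choose weights $w_n^i\ge0$ with sum $1$. Put $z_n=\sum_iw_n^iz_n^i$ and $t_n=z_n-\alpha_nFz_n$.

**Step 3.** For $j\in J$ compute $u_n^j=(1-\beta_n^j)t_n+\beta_n^jS_jt_n$.

**Step 4.** Choose weights $\gamma_n^j\ge0$ with sum $1$. Put $x_{n+1}=\sum_j\gamma_n^ju_n^j$.

Any sequence produced in this way is called a *run*. The weights of a run are arbitrary, and may be chosen with knowledge of $x^*$.

**Algorithm 1** (furthest point). Put all the weight on an index maximizing $\|z_n^i-x_n\|$ in Step 2, and on an index maximizing $\|u_n^j-t_n\|$ in Step 4.

**Algorithm 2** (convex combination). Use weights with $\liminf_nw_n^i>0$ and $\liminf_n\gamma_n^j>0$ for all $i,j$.

The following conditions are assumed from now on.

**Condition 1.** Each $f_i$ vanishes on the diagonal, is monotone on $C$, and is of Lipschitz type with constants $c_1,c_2$. It is weakly upper semicontinuous in the first variable, and convex and continuous in the second.

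**Condition 2.** Each $S_j$ is $\beta$-strictly pseudocontractive.

**Condition 3.**

- (i) $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$.
- (ii) $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, and $\eta>\frac12$ if $\theta=1$.
- (iii) $0<a\le\beta_n^j<\frac{1-\beta}2$.

The set $\Omega$ is then closed and convex, so Problem 1 has a unique solution. In the lemmas and proofs we translate so that $x^*=0$, and we put $u=-F(0)$.

Let $A_ix=x-z$, where $z$ is the result of the two minimizations of Step 1 for $f_i$ at the point $x$. Let $B_j=\mathrm{Id}-S_j$, and put
$$\lambda=\tfrac12-\rho\max\{c_1,c_2\},\qquad\kappa=\min\{\lambda,a\}.$$
We do not assume that $A_i$ is monotone. Part (iii) of the next lemma serves as a substitute.

**Lemma 3.** *Let $A$ be one of the operators $A_i,B_j$, and let $x,p\in H$. Then:*

- *(i) $\kappa\|Ax\|^2\le\langle Ax,x\rangle$;*
- *(ii) $\|x-A_ix\|^2\le\|x\|^2-\kappa\langle A_ix,x\rangle$ and $\|x-\beta_n^jB_jx\|^2\le\|x\|^2-\kappa\langle B_jx,x\rangle$;*
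- *(iii) $\langle Ax,p\rangle+\langle Ap,x\rangle\le\frac2\kappa\big(\langle Ax,x\rangle+\langle Ap,p\rangle\big)$.*

*Proof.* Since $B_j0=0$, inequality (2) gives $\beta_n^j\|B_jx\|^2\le\langle B_jx,x\rangle$. This implies (i) and (ii) for $B_j$, and (iii) follows from the monotonicity of $B_j$.

Let $A=A_i$ and $f=f_i$, and let $y,z$ be the two minimizers at $x$. Lemma 1 for $y$, with $v=z$, and the Lipschitz-type inequality give
$$\begin{aligned}\rho f(y,z)&\ge\langle x-y,z-y\rangle-\rho c_1\|x-y\|^2-\rho c_2\|y-z\|^2\\&\ge\lambda\big(\|x-y\|^2+\|y-z\|^2\big)-\tfrac12\|Ax\|^2.\end{aligned}$$
Adding the inequality of Lemma 1 for $z$, we obtain (cf. [7, Lemma 5]), for all $v\in C$,
$$\rho f(y,v)\ge\langle Ax,v-x\rangle+\tfrac12\|Ax\|^2+\lambda\big(\|x-y\|^2+\|y-z\|^2\big).\tag{4}$$
Take $v=0$. Since $f(y,0)\le-f(0,y)\le0$, we get
$$\langle Ax,x\rangle\ge\tfrac{1+\lambda}2\|Ax\|^2,\qquad\langle Ax,x\rangle\ge\lambda\|x-y\|^2.\tag{5}$$
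The first inequality yields (i). It also yields $\|x-Ax\|^2\le\|x\|^2-\frac{2\lambda}{1+\lambda}\langle Ax,x\rangle$, and hence (ii).

Let $y'$ be the first minimizer at $p$. Add (4) at $x$ with $v=y'$ to (4) at $p$ with $v=y$. By monotonicity, $\langle Ax,y'-x\rangle+\langle Ap,y-p\rangle\le0$. Therefore
$$\langle Ax,p\rangle+\langle Ap,x\rangle\le\langle Ax,x\rangle+\langle Ap,p\rangle+\|Ax\|\,\|p-y'\|+\|Ap\|\,\|x-y\|.$$
By (i) and (5), the sum of the last two terms is at most $\kappa^{-1}(\langle Ax,x\rangle+\langle Ap,p\rangle)$. This proves (iii). ∎

With a run we associate the nonnegative numbers
$$\Delta_n=\sum_iw_n^i\langle A_ix_n,x_n\rangle+\sum_j\gamma_n^j\langle B_jt_n,t_n\rangle.$$

**Lemma 4.** *Every run is bounded, and for all large $n$,*
$$\|x_{n+1}\|^2\le(1-2\eta\alpha_n+L^2\alpha_n^2)\|x_n\|^2+2\alpha_n\langle u,t_n\rangle-\tfrac\kappa2\Delta_n,\tag{6}$$
$$\|z_n\|\le\|x_n\|,\qquad\|t_n\|\le\|x_n\|+\alpha_n\|u\|,\qquad\|x_n-t_n\|^2\le K(\Delta_n+\alpha_n^2).\tag{7}$$

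*Proof.* By Lemma 3(ii) and convexity,
$$\|z_n\|^2\le\|x_n\|^2-\kappa\sum_iw_n^i\langle A_ix_n,x_n\rangle,\qquad\|x_{n+1}\|^2\le\|t_n\|^2-\kappa\sum_j\gamma_n^j\langle B_jt_n,t_n\rangle.$$
Put $q_n=1-2\eta\alpha_n+L^2\alpha_n^2$. For large $n$ we have $\frac12\le q_n\le(1-\eta\alpha_n/2)^2$. Since $t_n-\alpha_nu=z_n-\alpha_n(Fz_n-F0)$, the assumptions on $F$ give $\|t_n-\alpha_nu\|^2\le q_n\|z_n\|^2$. Hence $\|t_n\|^2\le q_n\|z_n\|^2+2\alpha_n\langle u,t_n\rangle$, and (6) follows.

We also obtain
$$\|x_{n+1}\|\le\|t_n\|\le(1-\eta\alpha_n/2)\|x_n\|+\alpha_n\|u\|.$$
This proves boundedness and the second inequality of (7). The third follows from $\|x_n-z_n\|^2\le\Delta_n/\kappa$ and $\|z_n-t_n\|\le K\alpha_n$. ∎

For $p,q\in H$ define
$$E(p,q)=\max_i\langle A_ip,p\rangle+\max_j\langle B_jq,q\rangle,\qquad R(p,q)=\max_i\|A_ip\|+\max_j\|B_jq\|.$$
The next lemma derives a property of the problem from the speed of a single run.

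**Lemma 5.** *Suppose that some run satisfies $\|x_n\|\le\varphi(\alpha_n)$ for all large $n$, where $\varphi$ is a rate function. Then there are $K,\delta_0>0$ such that, for all $p,q\in H$ and $0<\delta\le\delta_0$,*
$$\langle u,q\rangle\le K\varphi(\delta)(1+\|q\|)+\frac K\delta\Big(E(p,q)+\varphi(\delta)R(p,q)+\|p-q\|^2\Big).\tag{8}$$

*Proof.* Let $n$ be the first index with $\alpha_n\le\delta$. For small $\delta_0$, the hypothesis and Lemma 4 apply from this index on. By (3), $\alpha_n\ge\delta/2$. Put $\ell=\lceil1/\alpha_n\rceil$, so that $\ell\le n+1$ and $\ell\le4/\delta$.

All sums over $k$ below are over $n\le k<n+\ell$. In this range $\alpha_n/2\le\alpha_k\le\alpha_n$, so $\sigma=\sum_k\alpha_k$ lies in $[\frac12,2]$.

Write $\varepsilon=\varphi(\delta)$, and note that $\varphi(1)\delta\le\varepsilon\le\varphi(1)$. By (7), the norms of $x_k,z_k,t_k$ are at most $K\varepsilon$ for all $k\ge n$. Summing (6) therefore gives
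$$\sum_k\Delta_k\le K\varepsilon.\tag{9}$$

Put $v_k=\sum_iw_k^iA_ix_k+\sum_j\gamma_k^j\beta_k^jB_jt_k$. Then $x_{k+1}=x_k-v_k-\alpha_kFz_k$, and so
$$\sigma u=x_{n+\ell}-x_n+\sum_k\alpha_k(Fz_k-F0)+\sum_kv_k.$$
Consequently
$$\sigma\langle u,q\rangle\le K\varepsilon\|q\|+\sum_k\langle v_k,q\rangle.\tag{10}$$

Abbreviate $E=E(p,q)$ and $R=R(p,q)$. Lemma 3(iii) gives
$$\begin{aligned}\langle A_ix_k,q\rangle&=\langle A_ix_k,p\rangle+\langle A_ix_k,q-p\rangle\\&\le\tfrac2\kappa\big(\langle A_ix_k,x_k\rangle+E\big)+R\|x_k\|+\|A_ix_k\|^2+\|p-q\|^2,\\ \langle B_jt_k,q\rangle&\le\tfrac2\kappa\big(\langle B_jt_k,t_k\rangle+E\big)+R\|t_k\|.\end{aligned}$$
The right-hand sides are nonnegative and $\beta_k^j\le1$. Using Lemma 3(i), we conclude that
$$\langle v_k,q\rangle\le K\big(\Delta_k+E+\varepsilon R+\|p-q\|^2\big).$$
Insert this in (10), and use (9), $\ell\le4/\delta$ and $\sigma\ge\frac12$. ∎

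**Theorem 1.** *Assume Conditions 1–3. Suppose that some run satisfies $\|x_n-x^*\|\le\varphi(\alpha_n)$ for all large $n$, where $\varphi$ is a rate function. Then, from any starting point:*

- *(i) Algorithm 1 satisfies $\|x_n-x^*\|^2=O(\varphi(\delta_n))$, where $\delta_n=\sqrt{\alpha_n}$;*
- *(ii) Algorithm 2 satisfies $\|x_n-x^*\|^2=O(\varphi(\delta_n))$, where $\delta_n^2/\varphi(\delta_n)=\alpha_n$.*

*In particular, if some run has error $O(\alpha_n^s)$ with $0<s\le1$, then Algorithms 1 and 2 have errors $O(\alpha_n^{s/4})$ and $O(\alpha_n^{s/(4-2s)})$, respectively. Hence $(s_1,s_2)\in\Sigma$ for every problem.*

*Proof.* The function $\delta^2/\varphi(\delta)$ is continuous, strictly increasing and at most $\delta/\varphi(1)$. So in (ii) the number $\delta_n$ is well defined for large $n$ and decreases to $0$. Put $\psi_n=\varphi(\delta_n)$. In both cases
$$\alpha_n\le K\delta_n,\qquad\delta_n\le K\psi_n,\qquad\alpha_n\psi_n\le K\delta_n^2.\tag{11}$$
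From now on $x_n,t_n,\Delta_n$ refer to the algorithm under study, and $n$ is large. Write $E_n=E(x_n,t_n)$ and $R_n=R(x_n,t_n)$.

**Claim 1.** For both algorithms,
$$R_n^2\le K\Delta_n,\qquad\frac{\alpha_n}{\delta_n}E_n\le K\big(\Delta_n+\alpha_n\|x_n\|^2+\alpha_n^2\big).$$

For Algorithm 2 the weights are bounded below, so $E_n\le K\Delta_n$. Both estimates then follow from Lemma 3(i) and (11).

For Algorithm 1 let $i_n,j_n$ be the selected indices. Then $\|A_ix_n\|\le\|A_{i_n}x_n\|$ and $a\|B_jt_n\|\le\|B_{j_n}t_n\|$ for all $i,j$. Lemma 3(i) gives the first estimate. By the Cauchy–Schwarz inequality and (7),
$$E_n\le R_n(\|x_n\|+\|t_n\|)\le K\sqrt{\Delta_n}\,(\|x_n\|+\alpha_n).$$
Multiplying by $\alpha_n/\delta_n=\sqrt{\alpha_n}$ gives the second estimate.

**Claim 2.** There is $K$ such that, for every $\Lambda\ge1$ and all sufficiently large $n$,
$$\alpha_n\langle u,t_n\rangle\le K\Lambda\alpha_n\psi_n+\frac K\Lambda\big(\Delta_n+\alpha_n\|x_n\|^2\big).$$

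Apply (8) with $p=x_n$, $q=t_n$ and $\delta=\Lambda\delta_n$. Since $\varphi(\Lambda\delta_n)\le\Lambda\psi_n$, Lemma 4 gives
$$\alpha_n\langle u,t_n\rangle\le K\Big[\Lambda\alpha_n\psi_n+\frac{\alpha_n}{\Lambda\delta_n}\big(E_n+\Delta_n+\alpha_n^2\big)+\frac{\alpha_n\psi_n}{\delta_n}R_n\Big].$$
By (11) and Claim 1, the middle term in the bracket is at most $K\Lambda^{-1}(\Delta_n+\alpha_n\|x_n\|^2+\alpha_n\psi_n)$. The last term is at most
$$K\sqrt{\alpha_n\psi_n\Delta_n}\le K\big(\Lambda\alpha_n\psi_n+\Delta_n/\Lambda\big).$$
This proves Claim 2.

**Claim 3.** $\|x_n\|^2=O(\psi_n)$.

Put $\tau'=1$ if $\theta=1$ and $\tau'=\eta$ otherwise, and fix $\tau\in(\tau',2\eta)$. Insert Claim 2 in (6), with $\Lambda$ large. We get
$$\|x_{n+1}\|^2\le(1-\tau\alpha_n)\|x_n\|^2+K\alpha_n\psi_n.\tag{12}$$
The ratio $\psi_n/\alpha_n$ equals $\varphi(\delta_n)/\delta_n^2$ in case (i) and $(\varphi(\delta_n)/\delta_n)^2$ in case (ii). It is therefore nondecreasing. By (3), $\psi_{n+1}\ge(1-\frac1{n+2})\psi_n\ge(1-\tau'\alpha_n)\psi_n$ for large $n$. Lemma 2 proves Claim 3.

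For $\varphi(t)=Kt^s$ we have $\psi_n\asymp\alpha_n^{s/2}$ in case (i) and $\psi_n\asymp\alpha_n^{s/(2-s)}$ in case (ii). Each algorithm is itself a run, so both inequalities in (1) follow. ∎

A Hölder error bound controls the distance to $\Omega$ by a power of the residual. Polynomial convergence turns out to be equivalent to the much weaker requirement that a single linear functional be controlled, on one side.

**Corollary 1.** *Under Conditions 1–3 the following are equivalent:*

- *(a) some run has a positive exponent;*
- *(b) $s_1>0$;*
- *(c) $s_2>0$;*
- *(d) there is $r\in(0,1]$ such that, on every bounded set, $\langle Fx^*,x^*-x\rangle\le K\,R(x,x)^r$ for some $K$.*

*Proof.* Each of (b) and (c) implies (a). Assume (a). By Lemma 5 there is $s\in(0,1]$ such that, on a bounded set,
$$\langle u,x\rangle\le K\big(\delta^s+R(x,x)/\delta\big),\qquad0<\delta\le\delta_0.$$
If $0<R(x,x)\le\delta_0^2$, take $\delta=R(x,x)^{1/2}$. If $R(x,x)=0$, let $\delta\to0$. If $R(x,x)>\delta_0^2$, use the boundedness of $x$. This gives (d) with $r=s/2$.

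Assume (d), and consider either algorithm. The estimate $R_n^2\le K\Delta_n$ of Claim 1 does not involve $\varphi$. Since the $B_j$ are Lipschitz, (7) gives $R(x_n,x_n)\le K(\sqrt{\Delta_n}+\alpha_n)$. The numbers $\Delta_n$ are bounded by Lemma 3(ii), so (d) and (7) give $\langle u,t_n\rangle\le K(\sqrt{\Delta_n}+\alpha_n)^r$. By Young's inequality, (6) implies (12) with $\psi_n=\alpha_n^{r/(2-r)}$. Lemma 2 applies as before and yields (b) and (c). ∎

**Remark 1.** The numbers $N$ and $M$ do not enter the estimates for Algorithm 1. For Algorithm 2 they enter through the lower bound on the weights in Claim 1.

**Remark 2.** Suppose that all $f_i=0$ and all $S_j$ are metric projections. Then each operator in Lemma 3 has the form $A=\mathrm{Id}-P$ for a projection $P$. From $\langle Ax,Pp-Px\rangle\le0$ we get $\langle Ax,p-x\rangle\le\langle Ax,Ap-Ax\rangle\le\frac14\|Ap\|^2$. Thus (8) holds with $R^2$ in place of $E+\varphi(\delta)R$, and the proof of Theorem 1 works with $\delta_n=\alpha_n$. In this case both algorithms retain at least half of the exponent of any run.

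## 4 Examples attaining all admissible rates

In this section
$$H=C=\mathbb R^3,\quad N=1,\quad f_1=0,\quad M=3,\quad Fx=x-u,\quad x_0=u=(1,0,0),\quad\beta_n^j=\tfrac14,$$
and Algorithm 2 uses $\gamma_n^j=\frac13$. The number $\theta\in(0,1]$ is arbitrary.

**Theorem 2.** *For every $(s_1,s_2)\in\Sigma$ there are nonexpansive mappings $S_1,S_2,S_3$ of $\mathbb R^3$ with a common fixed point for which Algorithm 1 has exponent $s_1$, however ties are broken, and Algorithm 2 has exponent $s_2$.*

Two effects are combined. First, the slow method is pushed sideways, to a distance as large as the square root of its error in the direction $u$. Such square root losses are familiar from perturbation analysis [3]. Second, a useful mapping is concealed. It is concealed from Algorithm 1 by two longer but unproductive steps, and from Algorithm 2 by the cancellation of opposite rotations.

Write points as $(\xi,h,\zeta)$, put $\xi_+=\max\{\xi,0\}$, and let $Q$ be the part of the closed unit ball where $h\ge0$. We call a Lipschitz field $V:Q\to\mathbb R^3$ with $V(0)=0$ *admissible* if, for some $K_V>0$,
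$$\|V'(x)v\|^2\le K_V\langle V'(x)v,v\rangle\quad\text{for almost all $x$ and all $v$.}$$
Then $\mathrm{Id}-\epsilon V$ is nonexpansive for $0\le\epsilon\le2/K_V$, because its derivative has norm at most $1$ almost everywhere.

Our mappings are $S_j=(\mathrm{Id}-4V_j)\circ P_Q$, where each $V_j$ is a nonnegative combination of at most two admissible fields. By convexity, $S_j$ is nonexpansive as soon as the coefficient of each field $V$ is at most $1/(4K_V)$. The coefficients $\epsilon,\epsilon'$ below are always taken small enough for this, and small enough for the functions called $g$ to be $1$-Lipschitz.

If $S_jx=x$, then $\|x\|\le\|P_Qx\|$, which forces $x\in Q$. Hence $Fix(S_j)$ is the zero set of $V_j$. In every example $V_1\ne0$ where $\xi>0$. Thus $0\in\Omega\subset\{\xi\le0\}$, and $x^*=P_\Omega u=0$.

All iterates lie in the unit ball, and $\|x_n-t_n\|\le2\alpha_n$. So $\{x_n\}$ and $\{t_n\}$ have the same exponent. As long as $t_n\in Q$,
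$$t_0=u,\qquad t_{n+1}=(1-\alpha_{n+1})\big(t_n-V(t_n)\big)+\alpha_{n+1}u.\tag{13}$$
Here $V(t_n)$ is a longest of the vectors $V_j(t_n)$ for Algorithm 1, and their mean for Algorithm 2.

**Lemma 6.** *Let $\sigma,\tau$ be two of the coordinates. Let $b(\sigma)$ and $P(\sigma,\tau)$ be Lipschitz and vanish at $0$. Suppose that $b'\ge0$, $P_\tau\ge0$ and $P_\sigma^2\le K_0b'P_\tau$ almost everywhere. Then for $0\le\mu\le1/K_0$ the field with $\sigma$-component $b$, $\tau$-component $\mu P$ and remaining component $0$ is admissible, with a constant independent of $\mu$.*

*Proof.* Put $X=b'v_\sigma^2+\mu P_\tau v_\tau^2$. Since $(\mu P_\sigma)^2\le b'\mu P_\tau$, we have $\langle V'v,v\rangle=X+\mu P_\sigma v_\sigma v_\tau\ge X/2$ and $\|V'v\|^2\le(b'+2\mu P_\tau)X$. ∎

For $k\ge1$ and $\frac12\le\nu\le1$ define
$$P^\pm(\xi,h)=\pm\big(\max\{h,\xi_+^\nu\}\pm h\big)^{1+k/\nu},\qquad U^\pm=(\xi_+^k,\ \mu P^\pm,\ 0).$$
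Where $h>\xi_+^\nu$ we have $P_\xi^\pm=0$ and $P_h^\pm\ge0$. Where $0\le h<\xi_+^\nu$ we have $0\le P_h^\pm\le K\xi^k$ and $|P_\xi^\pm|=\nu\xi^{\nu-1}P_h^\pm$. Since $2\nu\ge1$, it follows that $(P_\xi^\pm)^2\le K\xi^{k-1}P_h^\pm$ there. By Lemma 6, the fields $U^\pm$ are admissible, uniformly for all small $\mu\in(0,1]$.

The field $U^-$ produces the sideways push. The next lemma describes its effect.

**Lemma 7.** *Let $g:[0,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz, with $g(0)=0$. Let $0\le b\le1$, $\xi_0=1$, $h_0=0$, and*
$$\begin{aligned}\xi_{n+1}&=(1-\alpha_{n+1})\big(\xi_n-g(\xi_n)\big)+\alpha_{n+1},\\ h_{n+1}&=(1-\alpha_{n+1})\big(h_n+b(\xi_n^\nu-h_n)_+^{1+k/\nu}\big).\end{aligned}$$

- *(i) If $g(\xi)\ge c\xi^k$, then $0<\xi_n\le K\alpha_n^{1/k}$ and $0\le h_n\le K\alpha_n^{\nu/k}$, with $K$ independent of $b$.*
- *(ii) If $0<r\le\frac12$ and $2g(r)\le\alpha_n$, then $\xi_l\ge r$ for all $l\le n$.*
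- *(iii) If in (ii) also $n\ge1$, $b>0$ and $\alpha_n\le K_1r^k$, then $h_n\ge cr^\nu$, where $c>0$ depends only on $b,k,\nu,\theta,K_1$.*

*In particular, if $g(\xi)\asymp\xi^k$, then $\xi_n\asymp\alpha_n^{1/k}$. If also $b>0$, then $h_n\asymp\alpha_n^{\nu/k}$ for $n\ge1$.*

*Proof.* Clearly $\xi_n\in(0,1]$ and $h_n\ge0$.

(i) Put $d_n=\Lambda\alpha_n^{1/k}$, where $\Lambda\ge4$ and $(1-\alpha_1)c(\Lambda/4)^k\ge1$. By (3), $d_{n+1}\ge\max\{\frac12,1-\alpha_{n+1}\}d_n$. We prove $\xi_n\le d_n$ by induction. If $\xi_n\le d_n/4$, then $\xi_{n+1}\le d_n/4+\alpha_n\le d_n/2$. If $d_n/4<\xi_n\le d_n$, then $(1-\alpha_{n+1})g(\xi_n)\ge\alpha_{n+1}$, so $\xi_{n+1}\le(1-\alpha_{n+1})d_n$. Next,
$$h_{n+1}\le(1-\alpha_{n+1})\max\{h_n,\xi_n^\nu\},\tag{14}$$
and a second induction gives $h_n\le d_n^\nu$.

(ii) The function $\xi-g(\xi)$ is nondecreasing. So if $l<n$ and $\xi_l\ge r$, then $\xi_{l+1}\ge r+\alpha_{l+1}(1-r)-g(r)\ge r$.

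(iii) Put $\ell=\lceil1/(4\alpha_n)\rceil\le(n+1)/2$, and consider the indices $n-\ell\le l<n$. For these, $\alpha_{l+1}\le\min\{2\alpha_n,\alpha_1\}$. Hence $\sum_l\alpha_{l+1}\le3$ and
$$\prod_l(1-\alpha_{l+1})\ge c_0:=e^{-3/(1-\alpha_1)}.$$
If $h_l\ge r^\nu/2$ for one of these indices, then $h_n\ge c_0r^\nu/2$. Otherwise (ii) gives $h_n\ge c_0\ell b(r^\nu/2)^{1+k/\nu}$, and we use $\ell r^k\ge1/(4K_1)$.

For the last assertion, take $r$ to be a small fixed multiple of $\alpha_n^{1/k}$. ∎

*Proof of Theorem 2.* In $\Sigma$, one coordinate vanishes only if both do. So there are three cases.

**Case 1: $0<s_1\le s_2$.** Put $m=1/s_2$. If $s_1\ge s_2/2$, take $k=m$ and $\nu=s_1/s_2$. Otherwise take $k=1/(2s_1)\le2m$ and $\nu=\frac12$. In both situations
$$\nu/k=s_1,\qquad k\ge m,\qquad(k+1)/2\le m+1-\nu.\tag{15}$$
For a constant $\Lambda\ge1$ to be fixed later, define
$$Z^\pm=\big(\xi_+^k,\ 0,\ \mu_0(\zeta\pm\xi_+^{(k+1)/2})\big),\qquad W=\big(\mu_1(\xi_+^m-\Lambda h^{m/\nu})_+,\ h^{(m+1)/\nu-1},\ 0\big).$$

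Lemma 6 with $(\sigma,\tau)=(\xi,\zeta)$ shows that $Z^\pm$ are admissible for some $\mu_0\in(0,1]$, which we fix. For $W$ we take $(\sigma,\tau)=(h,\xi)$ and $P=(\xi_+^m-\Lambda h^{m/\nu})_+$. Where $P>0$ we have $\xi>h^{1/\nu}$, so
$$P_h^2/P_\xi=Kh^{2m/\nu-2}\xi^{1-m}\le Kh^{(m+1)/\nu-2}.$$
Thus $W$ is admissible for some $\mu_1=\mu_1(\Lambda)\in(0,1]$. Put
$$V_1=\epsilon(U^-+Z^+),\qquad V_2=\epsilon(U^-+Z^-),\qquad V_3=2\epsilon U^++\epsilon'W.$$
We choose the constants in the order $\epsilon,\mu,\Lambda,\epsilon'$. Fixing $\epsilon$ first is possible because $U^\pm$ are admissible uniformly in $\mu$.

*Algorithm 1.* Let $\xi_n,h_n$ be given by Lemma 7 with $g(\xi)=2\epsilon\xi^k$ and $b=\epsilon\mu$. Put $\phi_n=\xi_n^{(k+1)/2}\ge\xi_n^k$. We have $h_n\le K\xi_n^\nu$ with $K$ independent of $\mu$, and so $P^+(\xi_n,h_n)\le K\phi_n$. Fix $\mu>0$ such that
$$2\mu P^+(\xi_n,h_n)\le\mu_0^2\phi_n/20\quad\text{for all }n.$$

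Now $h_n\ge c\xi_n^\nu$ for $n\ge1$. Fix $\Lambda$ so large that the first component of $W$ vanishes at $(\xi_n,h_n)$ for all $n\ge1$. By (15), the second component is at most $K\xi_n^{m+1-\nu}\le K\phi_n$. Hence we can fix $\epsilon'>0$ such that $\epsilon'\|W\|\le\epsilon\mu_0^2\phi_n/20$ at $(\xi_n,h_n)$ for all $n\ge0$.

At any point $(\xi_n,h_n,\zeta)\in Q$ we then have $\|V_3\|\le\epsilon(2\xi_n^k+\mu_0^2\phi_n/10)$. On the other hand, $\max_\pm|\zeta\pm\phi_n|\ge\phi_n$, so
$$\max\{\|V_1\|,\|V_2\|\}\ge\epsilon\big(4\xi_n^{2k}+\mu_0^2\phi_n^2\big)^{1/2}\ge\epsilon\big(2\xi_n^k+\mu_0^2\phi_n/5\big).$$
Thus $V_3$ is not selected at such a point. The fields $V_1$ and $V_2$ have the same first two components. By (13) and induction, $t_n=(\xi_n,h_n,\zeta_n)\in Q$ for all $n$.

Moreover, $|\zeta_{n+1}|\le(1-\alpha_{n+1})\max\{|\zeta_n|,\xi_n\}$. As with (14), this gives $|\zeta_n|\le K\alpha_n^{1/k}$. Therefore $\|t_n\|\asymp\alpha_n^{\nu/k}=\alpha_n^{s_1}$.

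*Algorithm 2.* On the segment $h=\zeta=0$, $0\le\xi\le1$, we have $P^++P^-=0$. The mean of the three fields there is $(g(\xi),0,0)$, with
$$g(\xi)=2\epsilon\xi^k+\tfrac13\epsilon'\mu_1\xi^m\asymp\xi^m.$$
The iterates stay on the segment. Lemma 7, with $m$ in place of $k$ and $b=0$, gives $\|t_n\|\asymp\alpha_n^{1/m}=\alpha_n^{s_2}$.

**Case 2: $0<s_2<s_1$.** Put $m=1/s_1$. If $s_2\ge s_1/2$, take $k=m$ and $\nu=s_2/s_1$. Otherwise take $k=1/(2s_2)$ and $\nu=\frac12$. Then $\nu/k=s_2$ and, by (1),
$$m\le k\le2m-1,\qquad\tfrac12\le\nu\le1.\tag{16}$$
The construction below works for every pair $(k,\nu)$ satisfying (16).

Let $r_0=1$, $r_{l+1}=r_l^{2m-1}/4$ and $\omega_l=r_l^{m-1}$. Define continuous functions $\omega$ and $G$ on $(0,1]$, with $G(0+)=0$, as follows.

| Interval | $\omega$ | $G'$ |
|---|---|---|
| $(r_{l+1},2r_{l+1})$ | $\omega_{l+1}$ | $\omega_l$ |
| $(2r_{l+1},3r_{l+1})$ | affine | $\omega_l$ |
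| $(3r_{l+1},r_l)$ | $\omega_l$ | $\omega_l^2$ |

For almost all $r$,
$$\omega^2\le G'\le1,\qquad\omega^2\le2G/r,\qquad(r\omega')^2\le18\,G'G/r.\tag{17}$$
The first inequality is immediate. For the second, let $2r_{l+1}\le r\le\min\{2r_l,1\}$. Then $\omega(r)\le\omega_l$ and $G(r)\ge\omega_l^2(r-r_{l+1})\ge\omega_l^2r/2$. The third needs checking only on $(2r_{l+1},3r_{l+1})$, where $0\le r\omega'\le3\omega_l$, $G'=\omega_l$ and $G/r\ge\omega_l/2$.

Since $\omega\ge\omega_l$ to the right of $3r_{l+1}$, and $G(r_l)\le3r_{l+1}+\omega_l^2r_l$, we also have
$$r\omega(r)\ge3^{1-m}r^m,\qquad G(r_l)\le2r_l^{2m-1}.\tag{18}$$

Identify $(\xi,\zeta)$ with the complex number $p=\xi+\mathrm i\zeta$, and put $r=|p|$. Define two fields, independent of $h$ and with zero $h$-component, by
$$Y^\pm(p)=\Big(G(r)\pm\frac{\mathrm i}5r\omega(r)\Big)\frac pr,\qquad Y^\pm(0)=0.$$
In the radial and angular frame, the derivative of $Y^\pm$ is
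$$\begin{pmatrix}G'&\mp\omega/5\\ \pm(\omega+r\omega')/5&G/r\end{pmatrix}.$$
It is bounded. Put $X=G'v_1^2+(G/r)v_2^2$. By (17),
$$\langle(Y^\pm)'v,v\rangle=X\pm\tfrac15r\omega'v_1v_2\ge X/2,\qquad\|(Y^\pm)'v\|^2\le KX.$$
So $Y^\pm$ are admissible. Fix $\mu>0$ for which $U^-$ is admissible, and put
$$V_1=2\epsilon Y^+,\qquad V_2=V_3=\epsilon Y^-+\epsilon'U^-,$$
where $\epsilon,\epsilon'\le\frac18$ and $\epsilon$ depends only on $m$.

On the plane $h=0$ we have $\|U^-\|\le2r^m$ and, by (18), $\|Y^+\|=\|Y^-\|\ge cr^m$. We take $\epsilon'>0$ so small that $\|V_2\|<\|V_1\|$ on this plane, except at $0$, where all the fields vanish.

*Algorithm 2.* Where $\zeta=0$ and $\xi\ge0$, the mean field is $(g(\xi),bP^-,0)$, with
$$g(\xi)=\tfrac43\epsilon G(\xi)+\tfrac23\epsilon'\xi^k,\qquad b=\tfrac23\epsilon'\mu.$$
Hence $t_n=(\xi_n,h_n,0)$ as in Lemma 7, and part (i) gives $\|t_n\|\le K\alpha_n^{\nu/k}$.

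By (16) and (18), $g(r_l)\le r_l^k$. For each large $l$, (3) provides an index $n$ with $2r_l^k\le\alpha_n\le4r_l^k$. Lemma 7(iii) gives $h_n\ge c\alpha_n^{\nu/k}$ along these indices. The exponent is therefore $\nu/k$.

*Algorithm 1.* The iterates stay in the plane $h=0$ and follow (13) with $V=V_1$. We regard them as complex numbers. Write $V_1(p)=\Gamma(|p|)p/|p|$. The function $|\Gamma|$ is continuous and strictly increasing, tends to $0$ at $0$, and satisfies $|\Gamma(r)|\ge cr^m$. Consider the curve
$$q(r)=re^{-\mathrm i\arg\Gamma(r)},\qquad\text{on which}\quad V_1(q(r))=|\Gamma(r)|.$$

We first bound its length. We have $\arg\Gamma\in(0,\pi/2)$. On each interval of the table, $\tan\arg\Gamma=r\omega/(5G)$ is a polynomial of degree at most two divided by a positive affine function. It thus has at most three intervals of monotonicity there. So $\arg\Gamma$ has variation at most $9\pi/2$ on $[r_{l+1},r_l]$. Since $r_{l+1}\le r_l/4$, the length of $q$ over $(0,r]$ is at most
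$$r+\frac{9\pi}2\Big(r+\sum_{r_l<r}r_l\Big)\le Kr.$$

For large $n$ define $\sigma_n$ by $|\Gamma(\sigma_n)|=\alpha_{n+1}/(1-\alpha_{n+1})$. These numbers decrease, and $\sigma_n\le K\alpha_n^{1/m}$. Put $q_n=q(\sigma_n)$, and let $\ell_n$ be the length of $q$ over $(0,\sigma_n]$. Then
$$|q_n|\le\ell_n\le K\alpha_n^{1/m},\qquad|q_{n+1}-q_n|\le\ell_n-\ell_{n+1}.$$

The map in (13) is $(1-\alpha_{n+1})$-Lipschitz and sends $q_n$ to $(1-\alpha_{n+1})q_n$. Hence
$$|t_{n+1}-q_{n+1}|\le(1-\alpha_{n+1})|t_n-q_n|+\alpha_{n+1}\ell_n+\ell_n-\ell_{n+1}.$$
The numbers $e_n=|t_n-q_n|+\ell_n\ge|t_n|$ therefore satisfy
$$e_{n+1}\le(1-\alpha_{n+1})e_n+2\alpha_{n+1}\ell_n.$$
Let $0<s<1/m$ and $s<\tau'<1$. By (3), $\alpha_{n+1}^s\ge(1-\tau'\alpha_{n+1})\alpha_n^s$ for large $n$. Lemma 2 gives $e_n=O(\alpha_n^s)$. Thus the exponent $\bar s$ of Algorithm 1 is at least $1/m$.

For the reverse inequality, note that the iterates of Algorithm 1 do not depend on $(k,\nu)$. For the pair $(2m-1,\frac12)$, Algorithm 2 has exponent $1/(4m-2)$. Theorem 1 then gives $\bar s/(4-2\bar s)\le1/(4m-2)$, that is, $\bar s\le1/m$. Hence $\bar s=s_1$.

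**Case 3: $s_1=s_2=0$.** Take $V_1=V_2=V_3=(g(\xi),0,0)$, where $g(\xi)=\epsilon e^{-1/\xi}$ for $\xi>0$, $g(\xi)=0$ otherwise, and $\epsilon\le\frac12$ is small. The two algorithms coincide. By Lemma 7(ii), $\xi_n\ge1/\log(1/\alpha_n)$ for large $n$, so the exponent is $0$. ∎

**Remark 3.** Theorem 1 does not extend to the demicontractive mappings of [7]. In Case 1 take $m=1$, $\nu=\frac12$ and any $k\ge1$, and replace $W$ by $((\xi_+-\Lambda h^2)_+,0,0)$. The last inequality of (15) was used only for the second component of $W$. The same argument therefore gives $s_2=1$ and $s_1=1/(2k)$, which is arbitrarily small.

The mappings $S_1,S_2$ remain nonexpansive. The zeros of $V_3$ are the points $p\in Q$ with $\xi\le0$ and $h=0$. For these points $U^+(p)=0$ and $\langle W(x),x-p\rangle\ge\|W(x)\|^2$. So for small $\epsilon,\epsilon'$ the mapping $S_3$ does not increase the distance to any of them, and as before they are its only fixed points. Thus $S_3$ is quasi-nonexpansive. Being Lipschitz on $\mathbb R^3$, it also satisfies the demiclosedness assumption of [7].

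## 5 Concluding remarks

For monotone bifunctions and strictly pseudocontractive mappings, polynomial convergence of the two parallel extragradient–viscosity methods is a property of the problem, described by Corollary 1(d). The choice between the furthest point and a convex combination can change the exponent, and (1) gives the exact range of this effect. Against the best run chosen with hindsight, of exponent $s$, the two rules guarantee $s/4$ and $s/(4-2s)$, and Theorem 2 shows that neither guarantee can be raised. We have not determined the attainable pairs for metric projections, where Remark 2 gives a smaller region.
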